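\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}

\title{On the Price of Locally Adaptive Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptively robust classifier withstands large perturbations wherever the data allow it, instead of perturbations of one prescribed size. Known guarantees for this requirement are non-parametric and give no efficient method in high dimension. We determine its computational price for linearly separable data in $\R^d$, under every $\ell_p$ norm. For every odd $k$ we learn, in time $d^{O(k)}\poly(1/\eps)$, a single classifier that competes with all separating halfspaces. For each of them, it retains the halfspace's pointwise margin up to a factor $\gamma=2(9/\eps)^{1/k}$ on all but an $\eps$ fraction of the distribution. Thus every factor $O(\eps^{-\alpha})$ is attainable in polynomial time, and every constant above $2$ in quasi-polynomial time. No classifier can guarantee a factor below $2$. Statistical query learners need complexity $d^{\Omega(\log(1/\eps)/\log\gamma)}$, which matches our exponent up to a constant for $\gamma\geq3$. Under standard hardness assumptions, no polynomial-time learner attains a factor $\eps^{-o(1)}$. For quadratic classifiers, even exponentially large factors are as hard to attain as learning DNF formulas.
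\end{abstract}

\section{Introduction}

Adversarial robustness is usually defined through a radius that is fixed before training. This choice fits few data sets. The classes may nearly touch in one region and lie far apart in another, so that a large radius damages accuracy in the first region and a small one leaves avoidable adversarial examples in the second. Chowdhury and Urner \citep{CU21} therefore proposed a \emph{locally adaptive} requirement: at each point, the learned predictor should be as robust as a Bayes classifier is at that point. Bhattacharjee and Chaudhuri \citep{BC21} independently made a similar proposal.

Both works analyze non-parametric methods, with guarantees that are asymptotic or exponential in the dimension. Adversarial examples are mainly a concern in high dimension, so the value of the proposal depends on whether it can be met \emph{efficiently}. The difficulty is that the required radius at a training point is never observed. It is the margin of an unknown classifier, and classifiers that agree on all the data can have very different margins.

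The question is already non-trivial for halfspaces. With a fixed radius at which some halfspace is perfectly robust, maximizing the margin solves the problem. For the adaptive requirement this fails by an unbounded factor. Let the label $y\in\{\pm1\}$ be uniform, and let the instance be $y\cdot(0,\tau)$ or $y\cdot(1,\tau)$ with equal probability. The maximum-margin halfspace has Euclidean margin $\tau$ everywhere. The normal vector $(1,1)$ gives margin at least $\tau/\sqrt2$ everywhere and at least $1/\sqrt2$ on half of the data.

We ask for a predictor that retains a $1/\gamma$ fraction of the margin of any given separating halfspace, outside a set of mass $\eps$. Our main result, Theorem~\ref{thm:main}, achieves this for every $\gamma>2$ and every linearly separable distribution in time
\[
 d^{\,O\left(1+\frac{\log(1/\eps)}{\log(\gamma/2)}\right)}\cdot\poly(1/\eps).
\]
The factor $\gamma$ does not depend on the dimension or on the range of the margins. The learner solves one convex program, takes no robustness parameter, and outputs a polynomial classifier with a certified radius at almost every point. It combines two ideas. A logarithmic objective competes with all reference classifiers at once, at the cost of a factor $O(1/\eps)$. A positive semidefinite constraint lets us apply this objective to $k$-th powers of margins, so that only the $k$-th root of that factor is lost.

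We complement the algorithm with lower bounds, which give the following picture.
\begin{center}
\begin{tabular}{lll}
\hline
Reference classifiers & Factor $\gamma$ & Status\\
\hline
halfspaces & below $2$ & impossible\\
halfspaces & constant above $2$ & quasi-polynomial time; not polynomial$^*$\\
halfspaces & $\eps^{-o(1)}$ & not polynomial time$^*$\\
halfspaces & $O(\eps^{-\alpha})$, any fixed $\alpha>0$ & polynomial time\\
quadratics & up to $2^{\poly(d,1/\eps)}$ & not polynomial time$^*$\\
\hline
\end{tabular}
\end{center}
The starred entries assume, in order, near-exponential hardness of learning with errors, $n^{\Omega(K)}$ hardness of learning $K$-juntas, and hardness of learning DNF formulas. They allow the learner to output any efficiently computable classifier. For statistical query learners we prove unconditionally that the exponent above cannot be improved by more than a constant factor when $\gamma\geq 3$.

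Related work is discussed in Appendix~\ref{s:related}, and the proofs are in Appendix~\ref{s:proofs}.

\section{Formal Setup}

The domain is $\R^d$ with $d\geq2$, and the labels are $\pm1$. We fix $p\in[1,\infty]$, rational or infinite, and let $p^*$ be the dual exponent. Data are drawn from a distribution $P$ over $\R^d\times\{\pm1\}$. The \emph{robustness radius} of a classifier $h$ at an example is
\[
 \rho_h(x,y)=\inf\{\|z-x\|_p : h(z)\neq y\}.
\]
For $r>0$, the usual $r$-robust loss, with open balls, is $\Lo^r_P(h)=\Pr[\rho_h(x,y)<r]$.

\begin{definition}[$\gamma$-adaptive robust loss]
For a reference classifier $g$ and a factor $\gamma\geq1$, let
\[
 \Lo^{\gamma,g}_P(h)=\Pr_{(x,y)\sim P}\big[\,h(x)\neq y\ \text{ or }\ \rho_h(x,y)<\rho_g(x,y)/\gamma\,\big].
\]
\end{definition}

Under deterministic labels, the loss of \citep{CU21} is the case where $\gamma=1$ and $g$ is the \emph{margin-canonical} Bayes classifier, which labels each point according to the nearer of the two class supports.

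We encode an example as $v=y\cdot(x,1)\in\R^{d+1}$. A halfspace is a vector $w=(w^\circ,b)$ with $\|w^\circ\|_{p^*}=1$, identified with the classifier $\sign(\ip{w^\circ}{x}+b)$. Let $W(P)$ be the set of halfspaces with $\ip wv>0$ almost surely. We call $P$ \emph{linearly separable} if $W(P)\neq\emptyset$. Every $w\in W(P)$ is a Bayes classifier for $P$, and $\rho_w(x,y)=\ip wv$ almost surely.

\begin{definition}[Adaptive learner]\label{d:learner}
A learner is \emph{$(\gamma,\eps)$-adaptive} if, for every linearly separable $P$ and every $w\in W(P)$, its output $\hat h$ satisfies $\E\,\Lo_P^{\gamma,w}(\hat h)\leq\eps$.
\end{definition}

In statements about running time, coordinates are rational numbers with at most $B$ bits. The time includes evaluating $\hat h$ at a test point.

\section{What an Adaptive Guarantee Can Ask For}\label{s:limits}

\subsection{Choosing the reference classifier}

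We first explain why we compare with linear Bayes classifiers. Comparing with the margin-canonical one takes exponentially many examples, even on linearly separable data.

\begin{observation}\label{obs:canonical}
For every $\gamma\geq1$ and every learner using $n$ examples, there is a linearly separable $P$ whose margin-canonical Bayes classifier $g$ satisfies $\E\,\Lo^{\gamma,g}_P(\hat h)\geq\frac12(1-n2^{1-d})$.
\end{observation}

Next, some slack is needed because different separating halfspaces make conflicting demands.

\begin{observation}\label{obs:two}
For every $\gamma<2$ there are a distribution $P$ on $\R^2\times\{\pm1\}$ and $w_+,w_-\in W(P)$ such that every classifier $h$ has $\Lo_P^{\gamma,w_+}(h)+\Lo_P^{\gamma,w_-}(h)\geq\frac12$.
\end{observation}

\subsection{Towards non-linear predictors}

Although all the reference classifiers are linear, a good predictor cannot always be.

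\begin{observation}\label{obs:proper}
If $d\geq8\gamma$, then every $(\gamma,\eps)$-adaptive learner that outputs halfspaces has $\gamma\geq1/(14\eps)$.
\end{observation}

\section{Learning under the Adaptive Requirement}\label{s:algorithm}

\subsection{A local certificate}

Let $k=2j+1$ be odd and let $T$ be a symmetric tensor of order $k$ over $\R^{d+1}$. We write $T(v)=\ip{T}{v^{\otimes k}}$ and predict with
\[
 h_T(x)=\sign\,T((x,1)).
\]
Contracting one index of $T$ with $v$ gives a tensor of order $2j$. We view it as a symmetric $(d+1)^j\times(d+1)^j$ matrix $T[v]$, so that $T(v)=(v^{\otimes j})^\top T[v]\,v^{\otimes j}$. Let $T^\circ$ be the part of $T$ with all indices at most $d$. Norms of tensors are entrywise.

For $T=w^{\otimes k}$, the matrix $T[v]=\ip wv\, w^{\otimes j}(w^{\otimes j})^\top$ is positive semidefinite exactly when $\ip wv\geq0$, and then $T(v)^{1/k}$ is the margin of $w$. This survives for general tensors up to a factor $2$, whatever the value of $k$.

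\begin{lemma}\label{lem:certificate}
Let $v=y\cdot(x,1)$. If $\|T^\circ\|_{p^*}\leq1$, $T[v]\succeq0$ and $T(v)>0$, then $h_T(x)=y$ and
\[
 \rho_{h_T}(x,y)\ \geq\ \tfrac12\,\big(2\,T(v)\big)^{1/k}.
\]
\end{lemma}

\subsection{An empirical adaptive objective}

Let $S=((x_1,y_1),\ldots,(x_n,y_n))$ be a linearly separable sample containing both labels. Put $v_i=y_i\cdot(x_i,1)$ and $\Lambda=1+\max_i\|x_i\|_1$.

\begin{definition}[Log-margin program of order $k$]
Maximize the concave function $F_S(T)=\frac1n\sum_{i=1}^n\ln T(v_i)$ over the compact convex set
\[
 \K_S=\big\{T\text{ symmetric} :\ \|T^\circ\|_{p^*}\leq1,\ \ \|T\|_\infty\leq\Lambda^k,\ \ T[v_i]\succeq0\text{ for all }i\big\}.
\]
\end{definition}

The program does not mention a reference classifier. It competes with all of them because a solution that falls far behind some competitor on many points can be improved.

\begin{lemma}\label{lem:improve}
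Let $T,U\in\K_S$ with $F_S(T)>-\infty$, and let $\lambda\in(0,\frac12]$. If $\e\,T(v_i)<\lambda\,U(v_i)$ holds for a $\beta$ fraction of the sample, then
\[
 F_S\big((1-\lambda)T+\lambda U\big)\ \geq\ F_S(T)+\beta-2\lambda.
\]
\end{lemma}

\subsection{An efficient adaptively robust learner}

The learner computes a tensor $\hat T\in\K_S$ whose value is within $\eps/6$ of the optimum and outputs $\hat h=h_{\hat T}$. If the sample contains only one label, it outputs that constant.

\begin{theorem}\label{thm:main}
Let $k$ be odd, let $\eps,\delta\in(0,\frac12)$ and put $N=(d+1)^k$. Given
\[
 n=O\left(\frac{N\log N\,\log(1/\eps)+\log(1/\delta)}{\eps}\right)
\]
examples from any linearly separable $P$, the learner runs in time $\poly(n,B)$. With probability at least $1-\delta$, its output satisfies
\[
 \Lo_P^{\gamma,w}(\hat h)\leq\eps\quad\text{for all }w\in W(P)\text{ simultaneously},\qquad\text{where }\ \gamma=2\,(9/\eps)^{1/k}.
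\]
\end{theorem}

The exceptional set of mass $\eps$ may depend on $w$. Taking $\delta=\eps$ gives a $(\gamma,2\eps)$-adaptive learner. A fixed $k\geq1/\alpha$ gives $\gamma=O(\eps^{-\alpha})$ in polynomial time, and a prescribed $\gamma>2$ is reached once $k\geq\ln(9/\eps)/\ln(\gamma/2)$. The two ends of this range meet Observations~\ref{obs:proper} and~\ref{obs:two}.

The same predictor also serves every fixed radius, so no robustness parameter has to be chosen.

\begin{corollary}\label{cor:radii}
On the event of Theorem~\ref{thm:main}, for every $r>0$,
\[
 \Lo_P^{r/\gamma}(\hat h)\ \leq\ \inf_{w\in W(P)}\Lo^r_P(w)+\eps .
\]
\end{corollary}

In the terminology of \citep{CU21}, the function $r\mapsto\Lo^r_P(w)$ is the margin rate of the Bayes classifier $w$. The infimum may be approached by different halfspaces at different radii. Theorem~\ref{thm:main} can also be run on top of a fixed $1$-Lipschitz feature map $\varphi$. The classifier $\hat h\circ\varphi$ then competes with the certified radius $y(\ip{w^\circ}{\varphi(x)}+b)$ of every linear output layer that separates the data.

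The exponential dependence on $k$ is not needed for statistical reasons.

\begin{observation}\label{obs:samples}
With unbounded computation, the guarantee of Theorem~\ref{thm:main} can be obtained from $\poly(d,k,1/\eps,\log(1/\delta))$ examples.
\end{observation}

\section{The Price of Adaptivity}\label{s:lower}

Our lower bounds write the label into one coordinate at a small scale. This makes accuracy trivial, but an adaptively robust predictor must remain correct on high-margin examples when that coordinate is erased.

\begin{lemma}\label{lem:embed}
Let $\D$ be a distribution of pairs $(a,y)\in\R^{d-1}\times\{\pm1\}$, let $\tau>0$, and let $P_\D$ be the law of $\big((a,\tau\ind{y=1}),\,y\big)$. Suppose that $s\in\R^{d-1}$ satisfies $\tau\|s\|_1\leq1$, and that $y\ip sa\geq-1$ almost surely. Then there is a $w\in W(P_\D)$ such that, for every classifier $h$,
\[
 \Lo^{\gamma,w}_{P_\D}(h)\ \geq\ \Pr_\D\big[\,h(a,0)\neq y\ \text{ and }\ (y=-1\text{ or }\ip sa\geq5\gamma)\,\big].
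\]
\end{lemma}

\subsection{Statistical query learners}

A statistical query learner \citep{Kearns} accesses $P$ by submitting functions $\psi$ with values in $[-1,1]$. It receives $\E_P\,\psi$ up to an additive tolerance.

\begin{theorem}\label{thm:sq}
Let $\gamma\geq2$, and suppose that
\[
 k=\left\lfloor\frac{\log_2(1/\eps)-3}{14\lceil\log_2\gamma\rceil}\right\rfloor\geq1
 \qquad\text{and}\qquad d\geq\big(400\,\gamma^2\log_2(1/\eps)\big)^4 .
\]
Then no learner that makes at most $d^{k/8}$ statistical queries of tolerance $d^{-k/8}$ is $(\gamma,\eps)$-adaptive.
\end{theorem}

\subsection{General learners}

For arbitrary algorithms, we reduce from classical learning problems.

\begin{theorem}\label{thm:dnf}
For all $n$, $K$ and $\gamma\geq2$, there is a dimension $d=(n+1)^{O(\sqrt{K\log\gamma})}$ with the following property. One call to a $(\gamma,\eps)$-adaptive learner in dimension $d$ learns any DNF formula on $n$ variables with $m\geq1$ terms of width at most $K$, under any distribution, to expected error $m\eps$. The reduction has $B=O(K+\log\gamma)$ and takes time $\poly(d,B)$ per example.
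\end{theorem}

A $K$-junta is a function of $K$ unknown variables out of $n$. Learning juntas is conjectured to require time $n^{\Omega(K)}$, and the known algorithms take that long even under the uniform distribution; see \citep{BFKL,Valiant}.

In \emph{learning with errors} (LWE) \citep{Regev}, one must distinguish samples $(u,\ip u\sigma+\eta \bmod q)$, with $u$ uniform in $\mathbb Z_q^\ell$ and $\sigma$ secret, from uniform samples. We take $q=\poly(\ell)$, and noise with $|\eta|\leq q/8$ except with probability $2^{-\Omega(\ell)}$. This includes $q\approx\ell^2$ with Gaussian noise of width $q/\sqrt\ell$, for which the known algorithms take time $2^{\Omega(\ell)}$.

\begin{corollary}\label{cor:hard}
Suppose that there is a $(\gamma(\eps),\eps)$-adaptive learner with running time $\poly(d,B,1/\eps)$.
\begin{enumerate}
\item[(a)] If $\gamma(\eps)=\eps^{-o(1)}$, then for every $c>0$ and every sufficiently large constant $K$, $K$-juntas can be learned under every distribution, to expected error $2^{-K}$, in time $O(n^{cK})$.
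\item[(b)] If $\gamma(\eps)$ is bounded, then LWE can be solved in time $2^{O(\ell^{2/3}\log\ell)}$.
\end{enumerate}
\end{corollary}

\subsection{Beyond halfspaces}

Call a learner \emph{$(\gamma,\eps)$-adaptive for quadratics} if Definition~\ref{d:learner} holds for every distribution and every reference $\sign f$, where $f$ is a polynomial of degree at most two with $yf(x)>0$ almost surely. With a fixed radius, robustly realizable quadratics can be learned efficiently while losing only a factor $O(\sqrt{\log d})$ in $\ell_\infty$ \citep{ADV}. With the adaptive requirement, even exponential factors do not help.

\begin{theorem}\label{thm:quadratic}
For every $\gamma\geq1$, one call to a learner that is $(\gamma,\eps)$-adaptive for quadratics, with $d=n+1$ and $B=O(\log(2\gamma n))$, learns any DNF formula on $n$ variables with $m\geq1$ terms, under any distribution, to expected error $m\eps$.
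\end{theorem}

A polynomial-time learner with $\gamma\leq2^{\poly(d,1/\eps)}$ would therefore learn DNF formulas in polynomial time. This is impossible if refuting random $K$-SAT formulas is hard in the sense of \citep{DS}.

\appendix

\section{Related Work}\label{s:related}

The closest works are those of Chowdhury and Urner \citep{CU21,CU22} and of Bhattacharjee and Chaudhuri \citep{BC21}. They define locally adaptive robustness and prove consistency results for nearest neighbor or kernel rules. They allow more general distributions than we do, and Observation~\ref{obs:canonical} shows that the margin-canonical benchmark has no efficient counterpart. Per-example radii have also been used in training heuristics \citep{Balaji,MMA}. We are not aware of an earlier polynomial-time learner that competes pointwise with the margins of all separating halfspaces within a factor $o(1/\eps)$.

When the perturbation sets are known, VC classes are robustly learnable \citep{MHS}, and recent work shows that the ordinary PAC sample complexity suffices \citep{M26,HS}. These learners call a robust empirical risk minimizer. In our setting this cannot be formulated, since the radii depend on the unknown reference. For a fixed radius, efficient algorithms for halfspaces and quadratics appear in \citep{MGDS,ADV}, and the proper agnostic problem for halfspaces is studied in \citep{DKM}. Allowing a multiplicative loss in the radius follows \citep{ADV,APU}.

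Several of our ingredients are classical. For $k=1$ the log-margin program is a variant of the analytic center classifier \citep{ACM}. Lemma~\ref{lem:improve} is a form of the competitive optimality of log-optimal portfolios \citep{BellCover}. The constraints $T[v_i]\succeq0$ are localizing constraints as in the moment hierarchy \citep{Lasserre}. Our contribution on the algorithmic side is to turn these constraints into a radius certificate that loses only a factor $2$ at every order, and to combine it with the logarithmic objective.

Placing the label in a fragile coordinate is a device from \citep{BLPR,GKKW}, where the robust reference classifier is itself hard to learn. In Lemma~\ref{lem:embed} it is a halfspace. The task produced by that lemma resembles reliable learning, whose connection to DNF formulas is due to \citep{KKM}. Replacing terms by low-degree polynomials follows \citep{KS}. Hiding a $k$-wise uniform distribution is a standard source of statistical query bounds \citep{FPV}. Vardi \citep{Vardi} derives hardness of juntas and decision trees from LWE; we give a direct encoding with the parameters that we need.

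\section{Proofs}\label{s:proofs}

\subsection{Proofs from Section~\ref{s:limits}}

\begin{proof}[Proof of Observation~\ref{obs:canonical}]
Fix $0<\tau<1/\gamma$ and a uniformly random function $f:\{\pm1\}^{d-1}\to\{\pm1\}$. Draw $a$ uniformly and put $y=f(a)$ and $x=(a,\tau y)$. The last coordinate separates the labels. Distinct support points are at distance at least $2$, so $\rho_g\geq1$ on the support. With probability at least $1-n2^{1-d}$, the test value $a$ does not occur in the sample. In that case $\hat h(a,0)\neq f(a)$ with probability $\frac12$, which gives $\rho_{\hat h}(x,y)\leq\tau<1/\gamma$. Some fixed $f$ attains at least the average loss.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:two}]
Let $a,y$ be independent uniform signs and let $x=(a,\tau y)$ with $0<\tau<1$. Let $w_\pm$ have bias zero and normal vector proportional to $(\pm\tau(1-\tau),1)$. Both separate $P$. At each of the four examples, one of them has margin at least $\tau(2-\tau)/(1+\tau)$, which exceeds $\gamma\tau$ for small $\tau$. Every $h$ has $h(a,0)\neq y$ with probability $\frac12$. Such an example has $\rho_h\leq\tau$, so it counts towards at least one of the two losses.
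\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:proper}]
Let $m=\lceil6\gamma\rceil$, so that $m+1\leq d$. Draw $i\in[m]$ and $y$ independently and uniformly. Put $x=y\cdot(me_i-\mathbf 1,\,1)$, padded with zeros, where $e_i\in\R^m$ is a unit vector. The halfspace $w_i$ with bias zero and normal vector proportional to $(e_i,2)$ separates $P$. On the two examples with index $i$ it has margin at least $(m+1)/3>2\gamma$.

Let $u$ be any halfspace. If it misclassifies a support point, then $\Lo_P^{\gamma,w_i}(u)\geq1/(2m)$ for every $i$. Otherwise $\rho_u=\ip uv\geq0$ on the support, and $\E\ip uv=u_{m+1}\leq1$. By Markov's inequality, $\rho_u\leq2$ with probability at least $\frac12$. In both cases $\sum_i\Lo_P^{\gamma,w_i}(u)\geq\frac12$. Taking expectations over the learner's output gives $\eps\geq1/(2m)\geq1/(14\gamma)$.
\end{proof}

\subsection{Proofs from Section~\ref{s:algorithm}}

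\begin{proof}[Proof of Lemma~\ref{lem:certificate}]
For $z\in\R^d$ put $u=y\cdot(z-x,0)$. Since $k$ is odd, $y\,T((z,1))=T(v+u)$. Let $a=v/2$ and $t=v/2+u$, so that $a+t=v+u$ and $a-t=-u$. Expanding by symmetry of $T$, the odd powers of $t$ cancel:
\[
 T(v+u)-T(u)=T(a+t)+T(a-t)=2\sum_{i=0}^{j}\binom{k}{2i}\ip{T}{a^{\otimes(k-2i)}\otimes t^{\otimes2i}} .
\]
With $c_i=a^{\otimes(j-i)}\otimes t^{\otimes i}$, the $i$-th inner product equals $\frac12\,c_i^\top T[v]\,c_i$, which is non-negative. Keeping only the term $i=0$ gives
\[
 T(v+u)\ \geq\ 2^{1-k}\,T(v)+T(u).
\]
The last coordinate of $u$ is zero, so H\"older's inequality gives
\[
 |T(u)|\leq\|T^\circ\|_{p^*}\,\|(z-x)^{\otimes k}\|_p\leq\|z-x\|_p^k .
\]
Hence $y\,T((z,1))>0$ whenever $\|z-x\|_p^k<2^{1-k}T(v)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:improve}]
Since $U[v_i]\succeq0$, we have $U(v_i)\geq0$. The change in $F_S$ is the average of the numbers $\ln\big(1-\lambda+\lambda U(v_i)/T(v_i)\big)$. A $\beta$ fraction of them are at least $1$, and the others are at least $\ln(1-\lambda)\geq-2\lambda$.
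\end{proof}

For Theorem~\ref{thm:main} we use three standard facts.
\begin{description}
\item[F1] \citep{GJ} Suppose that a family of sets has $M$ real parameters, and that membership is a fixed Boolean combination of $s$ polynomial inequalities of degree at most $\Delta$ in the point and the parameters. Then its VC dimension is $O(M\log(2s\Delta))$.
\item[F2] \citep{BEHW} For a family of VC dimension $V$, a sample of size $O((V\log(1/\eps)+\log(1/\delta))/\eps)$ has the following property with probability at least $1-\delta/2$. Every set in the family with empirical mass at most $\eps/2$ has true mass at most $\eps$.
\item[F3] \citep[Section 4.3]{GLS} Let a convex body be given by a weak membership oracle, an inscribed ball and a circumscribed ball. Let a Lipschitz concave function be given by an evaluation oracle. One can find a point within distance $\eta$ of the body whose value is at least the maximum over the body minus $\eta$. The time is polynomial in the dimension and in the bit sizes of $\eta$, the two balls and the Lipschitz constant.
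\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\lambda=\eps/6$. The probability that the sample misses a label of mass greater than $\eps$ is at most $2(1-\eps)^n\leq\delta/2$. Outside this event, a constant output has loss at most $\eps$, since its radius is infinite wherever it is correct. From now on, assume that both labels occur.

\emph{Feasibility.} Let
\[
 W_S=\{w\in\R^{d+1}:\ \|w^\circ\|_{p^*}\leq1,\ \ip{w}{v_i}\geq0\text{ for all }i\}.
\]
Since both labels occur, each $w\in W_S$ has $|b|\leq\max_i|\ip{w^\circ}{x_i}|\leq\Lambda$. Also $\|(w^\circ)^{\otimes k}\|_{p^*}=\|w^\circ\|_{p^*}^k\leq1$. Hence $w^{\otimes k}\in\K_S$.

Almost surely all $v_i$ lie in the support of the law of $v$. Every $w\in W(P)$ is non-negative on that support, so $W(P)\subseteq W_S$. A fixed member of $W(P)$ almost surely separates the sample strictly. Thus the optimum is finite, and $\hat T(v_i)>0$ for all $i$.

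\emph{The guarantee on the sample.} For tensors $T$ and $U$ define
\[
 Z(T,U)=\big\{v\in\R^{d+1} :\ T[v]\not\succeq0\ \text{ or }\ T(v)\leq0\ \text{ or }\ \e\,T(v)<\lambda\,U(v)\big\}.
\]
Fix $w\in W(P)$, and let $\beta$ be the empirical mass of $Z(\hat T,w^{\otimes k})$. On the sample, only the third condition can hold. The set $\K_S$ is convex and $\hat T$ is within $\lambda$ of the optimum, so Lemma~\ref{lem:improve} gives $\beta-2\lambda\leq\lambda$. That is, $\beta\leq\eps/2$.

\emph{Generalization.} A symmetric matrix $A$ is positive semidefinite if and only if all coefficients of the polynomial $\det(tI+A)$ are non-negative. So membership in $Z(T,U)$ is decided by $O(N)$ polynomial inequalities of degree $O(N)$, with at most $2N$ parameters. By F1 these sets have VC dimension $O(N\log N)$. By F2, with probability at least $1-\delta/2$, all the sets $Z(\hat T,w^{\otimes k})$ with $w\in W(P)$ have true mass at most $\eps$.

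If $v\notin Z(\hat T,w^{\otimes k})$, then Lemma~\ref{lem:certificate} gives $\hat h(x)=y$ and
\[
 \rho_{\hat h}(x,y)\ \geq\ \frac12\Big(\frac{2\lambda}{\e}\Big)^{1/k}\ip wv\ =\ \frac12\Big(\frac{\eps}{3\e}\Big)^{1/k}\rho_w(x,y)\ \geq\ \frac{\rho_w(x,y)}{\gamma}.
\]

\emph{Running time.} Here $\poly$ stands for a polynomial in $n$, $N$ and $B$. By linear programming, find a rational $w_0$ with $\|w_0\|_1\leq\frac12$ and $\ip{w_0}{v_i}>0$ for all $i$. Choose a rational $\sigma\geq2^{-\poly}$ so small that all grid points
\[
 w=w_0+\sigma\alpha,\qquad \alpha\in\mathbb Z_{\geq0}^{d+1},\quad \|\alpha\|_1\leq k,
\]
satisfy $\|w\|_1\leq1$ and $\ip w{v_i}>0$ for all $i$. No non-zero polynomial of degree at most $k$ vanishes on this grid, so the tensors $w^{\otimes k}$ span the symmetric tensors. They lie in $\K_S$, as does $0$. We can therefore compute a full-dimensional simplex in $\K_S$ whose vertices have polynomial bit size. Its centroid $T_0$ has $T_0(v_i)\geq2^{-\poly}$ and is the center of a ball of radius $2^{-\poly}$ in $\K_S$.

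Let $\K'=(1-\lambda/4)\K_S+(\lambda/4)T_0$. Passing from $\K_S$ to $\K'$ lowers the optimum by at most $-\ln(1-\lambda/4)\leq\lambda/2$. A neighborhood of $\K'$ of radius $2^{-\poly}$ lies in $\K_S$, and on it all values $T(v_i)$ are at least $2^{-\poly}$. Replace the logarithm by its tangent line below this bound. This gives a $2^{\poly}$-Lipschitz concave function that agrees with $F_S$ on the neighborhood. Positive semidefiniteness can be tested exactly, and the norm can be computed to any precision, so weak membership in $\K'$ is decidable in polynomial time. Applying F3 to $\K'$ returns a point of $\K_S$ within $\lambda$ of the optimum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radii}]
If $\rho_{\hat h}<r/\gamma$, then $\rho_w<r$ or $\rho_{\hat h}<\rho_w/\gamma$. Take probabilities, and then the infimum over $w$.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:samples}]
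We keep the notation of the proof of Theorem~\ref{thm:main}. Let $\hat w$ maximize $\sum_i\ln\ip w{v_i}$ over $W_S$. First-order optimality gives $\sum_i\ip w{v_i}/\ip{\hat w}{v_i}\leq n$ for every $w\in W_S$. In particular $\ip w{v_i}\leq n\ip{\hat w}{v_i}$.

Start with $T=\hat w^{\otimes k}$. While some $w\in W_S$ gives $Z(T,w^{\otimes k})$ empirical mass above $\eps/2$, replace $T$ by $(1-\lambda)T+\lambda w^{\otimes k}$. By Lemma~\ref{lem:improve}, each step increases $F_S$ by at least $\lambda$. By the previous paragraph, the total increase is at most $k\ln n$. The final tensor is thus a sum of $M\leq1+(k\ln n)/\lambda$ tensor powers. For such tensors, F1 bounds the VC dimension of the sets $Z(T,w^{\otimes k})$ by $O(Mdk\log d)$. Now F2 and Lemma~\ref{lem:certificate} apply as before.
\end{proof}

\subsection{Proofs from Section~\ref{s:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
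The affine function $f(a,t)=\ip sa+4t/\tau-2$ is at least $1$ on positive examples and at most $-1$ on negative ones. Its linear part has dual norm at most $\|s\|_1+4/\tau\leq5/\tau$. Let $w$ be its normalization. A negative example with $h(a,0)\neq y$ is misclassified. A positive example with $\ip sa\geq5\gamma$ has $\rho_w\geq\tau(5\gamma+2)/5>\gamma\tau$, while $h(a,0)\neq y$ gives $\rho_h\leq\tau$. Both kinds of example count towards the loss.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $L=\lceil\log_2\gamma\rceil$ and $\Gamma=2^L$, so that $\gamma\leq\Gamma<2\gamma$. A $(\gamma,\eps)$-adaptive learner is also $(\Gamma,\eps)$-adaptive. Put $R=14Lk$ and $K=50\Gamma^2R$. The hypotheses give $\eps\leq2^{-R-3}$ and $d\geq(2K)^4$.

\emph{A skewed $k$-wise uniform distribution.} Choose $g_1,\ldots,g_K\in\mathbb F_2^R$ uniformly at random. Let $\nu$ be the law of $c=((-1)^{\ip{g_i}{u}})_{i\leq K}$ for uniform $u\in\mathbb F_2^R$, and write $\hat\nu(A)=\E_\nu\prod_{i\in A}c_i$. We claim that some choice of the $g_i$ gives:
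\begin{enumerate}
\item[(i)] $\hat\nu(A)=0$ whenever $1\leq|A|\leq k$;
\item[(ii)] $\frac1K\sum_ic_i\geq-\frac1{5\Gamma}$ always;
\item[(iii)] $c$ is the all-ones vector with probability at least $2^{-R}$.
\end{enumerate}
Property (iii) follows from $u=0$. By Hoeffding's inequality and a union bound over $u\neq0$, property (ii) fails with probability at most $2^R\exp(-K/(50\Gamma^2))=(2/\e)^R<\frac12$. Property (i) fails only if some non-empty set of at most $k$ of the $g_i$ sums to zero. This has probability at most $(\e K/k)^k2^{-R}\leq2^{-k}$, because $\e K/k=700\,\e L4^L\leq2^{14L-1}$. This proves the claim, and we fix such a $\nu$.

\emph{Hiding it.} Among the first $d-1$ coordinates, take $K$ disjoint blocks of size $Q=\lfloor(d-1)/K\rfloor$. Then $K/Q\leq2K^2/d\leq d^{-1/2}/2$. Let $I=(I_1,\ldots,I_K)$ select one coordinate from each block. Under $\D_I$, the label $y$ is uniform, $a_I=yc$ with $c\sim\nu$, and the other coordinates are independent uniform signs. Under $\D_0$, the pair $(a,y)$ is uniform.

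Put $\tau=1/(5\Gamma)$. By (ii), Lemma~\ref{lem:embed} applies to $\D_I$ with $s$ equal to $5\Gamma/K$ on $I$ and zero elsewhere. If $a_I=\mathbf 1$, then $\ip sa=5\Gamma$. The lemma also applies to $\D_0$ with $s=0$.

\emph{Queries reveal little.} The density of $\D_I$ with respect to $\D_0$ is $1+\phi_I$, where
\[
 \phi_I(a,y)=\sum_{|A|>k}\hat\nu(A)\prod_{i\in A}(y\,a_{I_i}).
\]
In $L^2(\D_0)$ we have $\ip{\phi_I}{\phi_{J}}=\sum_{|A|>k}\hat\nu(A)^2\,\ind{I\text{ and }J\text{ agree on }A}$. So the Gram matrix of the $\phi_I$ has non-negative entries, and each row has average at most
\[
 \sum_{|A|>k}Q^{-|A|}\leq\sum_{i>k}(K/Q)^i\leq(K/Q)^k\leq d^{-k/2}.
\]
Its largest eigenvalue is at most its largest row sum. Hence, for every $\psi$ with values in $[-1,1]$ and for uniform $I$,
\[
 \E_I\big(\E_{\D_I}\psi-\E_{\D_0}\psi\big)^2=\E_I\ip{\psi}{\phi_I}^2\leq d^{-k/2}.
\]

Suppose that a learner as in the theorem is $(\Gamma,\eps)$-adaptive. Answer its queries exactly according to $P_{\D_0}$, and call the output $h_0$. This run is independent of $I$. By Markov's inequality and a union bound, the probability that some answer is outside the tolerance for $P_{\D_I}$ is at most
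\[
 d^{k/8}\cdot d^{-k/2}\cdot d^{k/4}=d^{-k/8}\leq\tfrac14 .
\]
Let the oracle for $P_{\D_I}$ give the answer for $P_{\D_0}$ whenever the tolerance permits, and the exact answer otherwise. With probability at least $\frac34$ over $I$ and the learner's coins, its output on $P_{\D_I}$ is then $h_0$.

\emph{The output fails.} Let $\mu$ be the uniform distribution on $\{\pm1\}^{d-1}$, and let $H=\{a:h_0(a,0)=1\}$. The guarantee on $P_{\D_0}$ and Lemma~\ref{lem:embed} give $\E\,\mu(H)\leq2\eps$.

Let $G$ be the law of $a$ when $I$ is uniform, $a_I=\mathbf 1$, and the other coordinates are uniform. Its density with respect to $\mu$ is the product, over the blocks, of one plus the block average. The second moment of this density is $(1+1/Q)^K\leq2$. By the Cauchy--Schwarz and Jensen inequalities, $\E\,G(H)\leq2\sqrt\eps\leq\frac14$.

By (iii), the event $\{y=1,\ a_I=\mathbf 1\}$ has probability at least $2^{-R-1}$ under $\D_I$. So by Lemma~\ref{lem:embed}, the learner's expected loss on $P_{\D_I}$, averaged over $I$, is at least
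\[
 2^{-R-1}\big(1-\tfrac14-\tfrac14\big)=2^{-R-2}>\eps .
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dnf}]
For $\eta\leq\frac13$, a conjunction of at most $K$ literals can be approximated pointwise, within $\eta$, by a real polynomial of degree $O(\sqrt{K\log(1/\eta)})$ in its variables \citep{BCWZ}. Take $\eta=1/(6\gamma)$ and multiply by $6\gamma$. For the $i$-th term this gives a multilinear polynomial $f_i$ on $\{\pm1\}^n$, of degree at most $\Delta=O(\sqrt{K\log\gamma})$, such that
\[
 5\gamma\leq f_i\leq7\gamma\ \text{ where the term holds},\qquad |f_i|\leq1\ \text{ elsewhere}.
\]
Let $a(\xi)$ list all multilinear monomials of degree at most $\Delta$ in $\xi\in\{\pm1\}^n$, and write $f_i(\xi)=\ip{s_i}{a(\xi)}$. The vector $s_i$ has at most $2^K$ non-zero entries. Each is a Fourier coefficient of $f_i$, and so has size at most $7\gamma$. Put $\tau=2^{-K}/\lceil7\gamma\rceil$, so that $\tau\|s_i\|_1\leq1$.

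Let $\D$ be the law of $(a(\xi),y)$, where $y$ is the value of the formula. Run the learner on $P_\D$, and output $\xi\mapsto\hat h(a(\xi),0)$. This requires no knowledge of the terms. On negative examples every term fails, so $y\ip{s_i}{a}\geq-1$ always holds. Thus Lemma~\ref{lem:embed} gives a halfspace $w_i\in W(P_\D)$ for each $i$. Every positive example has $\ip{s_i}{a}\geq5\gamma$ for some $i$. The error of the output is therefore at most $\sum_{i\leq m}\Lo^{\gamma,w_i}_{P_\D}(\hat h)$, whose expectation is at most $m\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
We may assume that $\gamma\geq2$.

(a) A $K$-junta is a DNF formula with at most $2^K$ terms of width $K$. Apply Theorem~\ref{thm:dnf} with $\eps=4^{-K}$. Then $\log\gamma=o(K)$, so $d=(n+1)^{o(K)}$ and the running time is $2^{O(K)}(n+1)^{o(K)}$.

(b) Given a sample $(u,b)$, draw a uniform label $y$, and add $\lfloor q/2\rfloor$ to $b$ if $y=-1$. For uniform samples, the resulting pair $(u,b)$ is independent of $y$. For LWE samples with $|\eta|\leq q/8$, we have $y=1$ exactly when $b-\ip u\sigma\in[-q/8,q/8]$ modulo $q$.

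Split the $\ell$ coordinates into $K=\lceil\ell^{2/3}\rceil$ blocks of size at most $\lceil\ell/K\rceil$. For every block $i$, every candidate $\sigma'$ for the secret on that block, and every $c\in\mathbb Z_q$, introduce the Boolean variable $\ind{\ip{u^{(i)}}{\sigma'}=c}$. Also introduce the variables $\ind{b=c}$. There are $n=2^{O(\ell^{1/3}\log\ell)}$ variables, all computable from $(u,b)$. The label is determined by $b$ and the $K$ inner products with the true blocks of $\sigma$. So it is a DNF formula in these variables, with at most $q^{K+1}$ terms of width $K+1$.

Apply Theorem~\ref{thm:dnf} with $\eps=q^{-K-1}/10$. Both $d$ and $1/\eps$ are $2^{O(\ell^{2/3}\log\ell)}$, and hence so is the running time. With this many samples, all noise terms are at most $q/8$ except with probability $o(1)$. The resulting classifier predicts a fresh label with probability at least $0.9-o(1)$ on LWE samples, and with probability $\frac12$ on uniform samples. This distinguishes the two cases.
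\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
Let $M=\lceil21\gamma^2n\rceil$. Map a labeled example $(\xi,y)$, with $\xi\in\{0,1\}^n$, to $x=(M\xi,\ind{y=1})$. Let $V_i(\xi)$ be the number of violated literals in the $i$-th term. This is an affine function of $\xi$ with linear coefficients in $\{0,\pm1\}$. Define the quadratic
\[
 f_i(a,t)=1+2\,(2t-1)\,V_i(a/M).
\]
On positive examples $f_i\geq1$. On negative examples $V_i\geq1$, so $f_i\leq-1$. Each $\sign f_i$ is therefore an admissible reference.

Suppose that $\xi$ satisfies the $i$-th term. Within distance $2\gamma$ of $x$ we have $|V_i|\leq2\gamma n/M$ and $|2t-1|\leq5\gamma$, so $f_i\geq1-20\gamma^2n/M>0$. The reference thus has radius at least $2\gamma$ at $x$. If $\hat h(M\xi,0)=-1$, then $\hat h$ has radius at most $1$ there, and the example counts towards the loss for $f_i$. A negative example with $\hat h(M\xi,0)=1$ counts towards every loss. So the error of $\xi\mapsto\hat h(M\xi,0)$ is at most the sum of the $m$ losses, whose expectation is at most $m\eps$.
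\end{proof}

\section{Concluding Remarks}

On linearly separable data, locally adaptive robustness can be learned efficiently, with a loss in radius that does not depend on the dimension. Under standard assumptions it also carries a computational price that margin maximization at a fixed radius does not, and this price becomes prohibitive for quadratic references.

Two questions remain. First, the matching exponent in Theorem~\ref{thm:sq} is proved for statistical query learners. For arbitrary algorithms, the reduction from juntas gives only its square root. This identifies which factors are attainable in polynomial time, but not the exact running time. Second, our positive result assumes that the data are linearly separable, possibly after a Lipschitz feature map. It would be useful to know which models of label noise admit the same trade-off.

\end{document}
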